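\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\col}{\hbox{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Db}{\overline{\mathbb{D}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{pro}{\bf Problem}
\newtheorem{rem}{\bf Remark}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{Example}{\bf Example}
\newenvironment{Prf}{\noindent{\emph{Proof:}}}{\hfill $\Box$\par}

\begin{document}
\title{Simultaneous Stabilization of Finitely Many Continuous-Time Linear Systems Is Undecidable, Even with a Known Input Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data determine a single linear plant, a stabilizing output feedback law can be computed from an ancillary system with a known input matrix. When they leave finitely many plants, one faces the classical simultaneous stabilization problem. We prove that this problem is undecidable. There are fixed integers $N,n,p$ such that no algorithm decides whether $N$ continuous-time plants of order $n$, with one input, $p$ outputs and rational coefficients, admit a common stabilizing linear time-invariant controller of any finite order. This follows from an exact description of the possible solvability conditions: for plants that depend affinely, with rational coefficients, on real parameters, the regions of simultaneous stabilizability are precisely the effectively open sets. Hence the required controller order has no computable bound, and a stabilizability threshold can be an uncomputable number. Undecidability persists for dynamic state feedback with a common known input matrix, and for discrete-time plants with direct feedthrough. The single-input single-output case and the strictly proper discrete-time case are not covered.
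\end{abstract}

\section{Introduction}
A data set is called informative for stabilization if one controller stabilizes every system that is consistent with it \cite{Waarde2020}. For noise-free input and state data and static feedback, this property can be tested by a linear matrix inequality \cite{Persis2019,Waarde2020}. Recent work studies how prior knowledge changes informativity \cite{Shakouri2025,Zhang2026}. In particular, Lin and Huang \cite{Lin2026} showed that, if the input matrix is known, informative data must determine the system uniquely. Using a parameterized observer \cite{Kreisselmeier1977,Rizvi2022}, they also reduced output feedback for a discrete-time plant to state feedback for an ancillary system whose input matrix does not depend on the plant. Thus a single stabilizable and observable plant with $n$ states, $m$ inputs and $p$ outputs is stabilized by a static gain on a fixed filter of order $n(m+p)$.

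Since the filter and the input matrix are the same for all plants, it is natural to ask whether a test and an order bound also exist when the data leave finitely many plants. This happens, for instance, when experiments are run in several operating modes. One then needs a single linear time-invariant (LTI) controller that stabilizes all of them.

This is the simultaneous stabilization problem of \cite{Saeks1982,Vidyasagar1982}. For two plants it is solved by the parity interlacing test of \cite{Youla1974}. Generic solvability for a small number of plants was studied in \cite{Ghosh1983}. For three single-input single-output (SISO) plants, Blondel and Gevers \cite{Blondel1993} proved \emph{rational undecidability}: no fixed finite combination of arithmetic operations and sign tests on the coefficients characterizes solvability. Their proof exhibits a transcendental threshold. That threshold is computable, so their result does not exclude an algorithm. The links with analytic functions that omit two values, and the Belgian chocolate problem, are discussed in \cite{Blondel1994,Eremenko2012}. To our knowledge, the existence of an algorithm has remained open, for multivariable as well as SISO plants. See \cite{Blondel2000} for background.

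Other negative results concern different problems. Stabilization by static output feedback is NP-hard, for several plants \cite{Blondel1997} and even for one \cite{Lofberg2026a,Ahmadi2026}, but every such fixed-order problem is decidable \cite{Tarski1951}. Undecidability is known for the stability of switched systems \cite{Switched2026} and of constrained predictive control \cite{Lofberg2026b}, where the closed loop is not LTI. On the other hand, time-varying or nonlinear controllers can stabilize families that no LTI controller can \cite{Khargonekar1985,Shakouri2026}.

This paper considers LTI controllers of arbitrary finite order and makes three contributions.
\begin{itemize}
\item[1)] We characterize the parameter regions in which finitely many continuous-time plants, polynomial in the parameters with rational coefficients, are simultaneously stabilizable. They are exactly the unions of recursively enumerable families of open rational boxes. Single-input plants with affine parameter dependence already give all of them (Theorem~\ref{thmmain}).
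\item[2)] We deduce that simultaneous stabilization of continuous-time single-input plants is undecidable, with the number of plants, their order and the number of outputs all fixed. The necessary controller order has no computable bound (Theorem~\ref{thmund}). Undecidability also holds in discrete time if direct feedthrough is allowed (Theorem~\ref{thmdt}).
\item[3)] Using the ancillary system of \cite{Lin2026}, we show that the continuous-time problem remains undecidable when the full state is measured, the input matrix is known, and the data identify each operating mode exactly (Theorem~\ref{thmdata}).
\end{itemize}
Our plants have many outputs, so the SISO problem is not settled. Neither is the problem for the strictly proper discrete-time plants used in \cite{Lin2026}.

As in \cite{Blondel1993}, we use sharp estimates for functions that omit two values. The passage from Diophantine equations to strict inequalities with an oscillating function follows Richardson \cite{Richardson1968}. Magnifying a curved constraint near one point is a known device in real complexity theory \cite{Miltzow2021}. The new steps are to obtain multiplication and the integers from finitely many closed-loop stability conditions.

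Section~\ref{secpre} collects classical facts and states the problems. Sections~\ref{secpoly} and~\ref{secint} encode polynomial inequalities and integers. Sections~\ref{secout} and~\ref{secdata} treat output feedback and data informativity, and Section~\ref{seccon} concludes.

\indent\textbf{Notation}
$\D$ is the open unit disc and $\Db$ its closure. $\cO$ is the ring of functions that are holomorphic near $\Db$ and real on $[-1,1]$. $\cU\subset\cO$ consists of the functions that have no zero in $\Db$ and are positive on $[-1,1]$. We write $\sigma(z)=(1+z)/(1-z)$, and $\|\cdot\|$ is the maximum norm. A matrix or polynomial is called rational if its entries or coefficients are rational numbers.

\section{Preliminaries and Problem Formulation}\label{secpre}

\subsection{Classical Results}
For $\mathrm{Re}\,w>0$, let $\vartheta_2(w),\vartheta_3(w),\vartheta_4(w)$ be the Jacobi theta constants with nome $e^{-\pi w}$, and let $\lambda(w)=\vartheta_2(w)^4/\vartheta_3(w)^4$. This is the elliptic modular function evaluated at $iw$.

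\begin{thm}(Chapter 7 of \cite{Ahlfors1979}, Chapters 2 and 4 of \cite{Borwein1987})\label{thmmod}
\begin{itemize}
\item[1.] $\lambda$ is a holomorphic covering map from the right half-plane onto $\mathbb{C}\setminus\{0,1\}$. It commutes with complex conjugation and is a decreasing bijection from $(0,\infty)$ to $(0,1)$.
\item[2.] $\lambda(w)=\Psi(e^{-\pi w})$, where $\Psi$ is holomorphic on $\D$, $\Psi(0)=0$ and $\Psi'(0)=16$.
\item[3.] $\lambda(4t)=\Phi(\lambda(t))$ for $t>0$, where
\begin{equation*}
\Phi(x)=\Big(\frac{1-r}{1+r}\Big)^4,\qquad r=(1-x)^{1/4}.
\end{equation*}
\end{itemize}
\end{thm}

Item 3 restates the identities $\vartheta_3^4=\vartheta_2^4+\vartheta_4^4$, $2\vartheta_2(4w)=\vartheta_3(w)-\vartheta_4(w)$ and $2\vartheta_3(4w)=\vartheta_3(w)+\vartheta_4(w)$. Since $\Phi'(x)=2(1-r)^3r^{-3}(1+r)^{-5}$ increases with $x$, the function $\Phi$ is strictly convex on $(0,1)$. Direct calculation gives
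\begin{align}
&\Phi(\tfrac{15}{16})=\tfrac{1}{81},\qquad \Phi'(\tfrac{15}{16})=\tfrac{64}{243},\label{tangent}\\
&4096\,\Phi(x)=x^4\big(1+2x+O(x^2)\big)\quad\text{as }x\to0.\label{cusp}
\end{align}

\begin{thm}(Davis, Putnam, Robinson and Matiyasevich, see \cite{Davis1973})\label{thmdprm}
For every recursively enumerable set $\mathcal{E}\subseteq\Z^{k+1}$ there are $l\ge k$ and $P\in\Z[X_0,\dots,X_l]$ such that $(Y_0,\dots,Y_k)\in\mathcal{E}$ if and only if $P(Y_0,\dots,Y_l)=0$ for some integers $Y_{k+1},\dots,Y_l$.
\end{thm}

We also use Tarski's theorem \cite{Tarski1951}: the truth of a first-order statement about polynomial inequalities over $\R$ with rational coefficients is decidable. Throughout, $\mathcal{H}$ is a fixed set of positive integers that is recursively enumerable but not decidable.

\subsection{Problem Formulation}
Consider $N$ plants
\begin{equation}\label{plant}
\dot x=A_jx+B_ju,\qquad y=C_jx,\qquad j=1,\dots,N,
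\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and a real controller
\begin{equation}\label{ctrl}
\dot\chi=A_c\chi+B_cy,\qquad u=C_c\chi+D_cy
\end{equation}
of any finite order, with transfer function $K(s)$. The plants are \emph{simultaneously stabilizable} if one such controller makes all $N$ closed-loop matrices Hurwitz.

For $m=1$, let $d_j(s)=\det(sI-A_j)$ and $c_j(s)=C_j\,\mathrm{adj}(sI-A_j)B_j$. The $j$th closed-loop characteristic polynomial is then
\begin{equation}\label{char}
\det(sI-A_c)\,\big(d_j(s)-K(s)c_j(s)\big).
\end{equation}

\begin{pro}\label{p1}
Given rational matrices $A_j,B_j,C_j$, decide whether the plants \eqref{plant} are simultaneously stabilizable.
\end{pro}

If the matrices depend on $\theta\in\R^k$, the \emph{stabilizability region} is the set of $\theta$ for which the plants are simultaneously stabilizable. The controller may depend on $\theta$.

\begin{pro}\label{p2}
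Determine which sets are stabilizability regions of plants whose entries are rational polynomials in $\theta$.
\end{pro}

A set $W\subseteq\R^k$ is \emph{effectively open} if it is the union of a recursively enumerable family of open boxes with rational vertices.

Finally, let a system $\dot x=Ax+Bu$ with known $B$ operate in $N$ modes. Let the columns of $U_j,X_j,\dot X_j$ be samples of $u,x,\dot x$ in mode $j$, and let
\begin{equation*}
\Sigma_j=\{A \mid \dot X_j-BU_j=AX_j\}.
\end{equation*}
The data are \emph{informative for stabilization by dynamic state feedback} if one controller \eqref{ctrl} with $y=x$ stabilizes $(A,B)$ for every $A\in\Sigma_1\cup\dots\cup\Sigma_N$.

\begin{pro}\label{p3}
Given rational $B$ and rational data, decide whether the data are informative in this sense.
\end{pro}

\section{Polynomial Inequalities from Stability Conditions}\label{secpoly}
For a stable controller, \eqref{char} says that a function affine in $K$ must have no zero in the closed right half-plane. We first study such conditions on the disc.

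A \emph{form} in the unknowns $q=(q_1,\dots,q_p)\in\cO^{1\times p}$ is an expression
\begin{equation*}
\ell[q]=a+qb,\qquad a\in\R[z],\quad b\in\R[z]^{p}.
\end{equation*}
A \emph{unit system} is a finite list of forms, and $q$ is a \emph{solution} if $\ell[q]\in\cU$ for every form in the list. A set $W\subseteq\R^k$ is \emph{representable} if there is a unit system with rational coefficients such that
\begin{equation*}
W=\{(q_1(0),\dots,q_k(0)) \mid q\text{ is a solution}\}.
\end{equation*}
For instance, the single form $q_1$ represents $(0,\infty)$.

A \emph{point condition} is a requirement
\begin{equation}\label{point}
(h_1[q](c),\dots,h_k[q](c))\in W,
\end{equation}
where the $h_i$ are forms with rational coefficients, $c\in(-1,1)$ is rational, and $W$ is representable.

\begin{lem}\label{lemsub}
For every point condition there is a rational unit system in $q$ and new unknowns $q'$ such that $q$ satisfies \eqref{point} if and only if $(q,q')$ is a solution for some $q'$. Consequently, representable sets are closed under finite intersections, preimages under rational affine maps, and coordinate projections.
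\end{lem}

\begin{Prf}
Take a system that represents $W$, and call its first $k$ unknowns $\xi_1,\dots,\xi_k$. Composition with $\phi(z)=(z-c)/(1-cz)$ is a bijection of $\cO$ and of $\cU$. Replace each coefficient polynomial $a(z)$ of the system by $(1-cz)^da(\phi(z))$, where $d$ is the largest degree that occurs. Since $1-cz\in\cU$, the values $\xi(c)$ of the solutions of the new system form exactly the set $W$.

Now substitute $\xi_i=h_i[q]+(z-c)\xi_i'$. As $\xi_i'$ ranges over $\cO$, the function $\xi_i$ ranges over all elements of $\cO$ with $\xi_i(c)=h_i[q](c)$. This proves the first claim. Intersections and affine preimages are described by point conditions at $c=0$. Closure under projections is immediate from the definition.
\end{Prf}

Thus strict rational linear inequalities are representable. Nonlinear ones will come from the next lemma. For $t\in[-1,1]$, let
\begin{equation*}
\kappa_t(z)=\frac{1-z^2}{1-2tz+z^2}.
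\end{equation*}
Then $\kappa_t(0)=1$ and
\begin{equation}\label{kappa}
\kappa_t'(0)=2t,\quad \kappa_t(\tfrac13)=\frac{4}{5-3t},\quad \kappa_t(\tfrac i2)=\frac{5}{3-4it}.
\end{equation}

\begin{lem}\label{lemlift}
If $f,1-f\in\cU$, then $f=\lambda\circ F$ on $\D$, where $F(z)=\int\kappa_t(z)\,d\mu_F(t)$ for a nonzero finite positive measure $\mu_F$ on $[-1,1]$. In particular,
\begin{equation}\label{harnack}
\tfrac12F(0)\le F(\tfrac13)\le 2F(0).
\end{equation}
\end{lem}

\begin{Prf}
The function $f$ omits $0$ and $1$, and $f(0)\in(0,1)$. By Theorem~\ref{thmmod} it has a unique lift $F$ with $F(0)>0$. Uniqueness gives $F(\bar z)=\overline{F(z)}$. Since $\mathrm{Re}\,F>0$, the Herglotz formula expresses $F$ as the integral of $(e^{i\omega}+z)/(e^{i\omega}-z)$ against a positive measure, which is symmetric under $\omega\mapsto-\omega$. The average of the kernels at $\pm\omega$ is $\kappa_{\cos\omega}$. Finally, \eqref{harnack} follows from \eqref{kappa}.
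\end{Prf}

\begin{lem}\label{lemV}
There is a representable set $V\subseteq\R^4$ with the following properties, where $x=x_1/x_0$ and $y=y_1/y_0$.
\begin{itemize}
\item[1.] If $(x_0,x_1,y_0,y_1)\in V$, then $x_0,y_0>0$, $x,y\in(0,1)$ and $y\ge\Phi(x)$.
\item[2.] If $x_0,y_0>0$, $x\in(0,1)$ and $\Phi(x)<y\le x$, then $(x_0,x_1,y_0,y_1)\in V$.
\end{itemize}
\end{lem}

\begin{Prf}
Take unknowns $\xi_0,\xi_1,\eta_0,\eta_1,r_0,r_1$ and put
\begin{equation*}
f_i=(1-3z)\xi_i+3zr_i,\quad g_i=(1-3z)\eta_i+3zr_i,\quad i=0,1.
\end{equation*}
The pair $(f_i,g_i)$ ranges over all pairs in $\cO$ that agree at $1/3$, as one sees by taking $r_i$ to be their common value there. Also $f_i(0)=\xi_i(0)$ and $g_i(0)=\eta_i(0)$. Let $V$ be the set represented by the six forms
\begin{equation*}
f_0,\quad f_1,\quad f_0-f_1,\quad g_0,\quad g_1,\quad g_0-g_1.
\end{equation*}

For any solution, Lemma~\ref{lemlift} applies to $f_1/f_0$ and $g_1/g_0$. Their lifts satisfy $F(\frac13)=G(\frac13)$, because $\lambda$ is injective on $(0,\infty)$. By \eqref{harnack}, $G(0)\le4F(0)$. Hence $y=\lambda(G(0))\ge\lambda(4F(0))=\Phi(x)$, which proves item 1.

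For item 2, write $x=\lambda(\alpha)$ and $y=\lambda(\beta)$ with $0<\alpha\le\beta<4\alpha$. Since $\sigma(\frac13)=2$, there is $\rho\in[0,1)$ with $\sigma(\rho/3)^2=\beta/\alpha$. Set
\begin{align*}
f_0(z)&=x_0^{1-3z},& f_1(z)&=f_0(z)\,\lambda(\alpha\sigma(\rho z)),\\
g_0(z)&=y_0^{1-3z},& g_1(z)&=g_0(z)\,\lambda(\beta\sigma(-\rho z)).
\end{align*}
All six forms lie in $\cU$, we have $f_i(\frac13)=g_i(\frac13)$, and the values at $0$ are the required ones.
\end{Prf}

\begin{thm}\label{thmpoly}
Every subset of $\R^k$ defined by finitely many strict polynomial inequalities with rational coefficients is representable.
\end{thm}

\begin{Prf}
For positive $\alpha,a,\beta,b$, write $(\alpha,a)\prec(\beta,b)$ if
\begin{equation*}
\big(a,\ \tfrac{15}{16}a+\alpha,\ b,\ \tfrac1{81}b+\tfrac{64}{243}\beta\big)\in V.
\end{equation*}
This relation is representable by Lemma~\ref{lemsub}. If it holds, then Lemma~\ref{lemV}, strict convexity and \eqref{tangent} give
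\begin{equation*}
\frac1{81}+\frac{64}{243}\frac{\beta}{b}\ge\Phi\Big(\frac{15}{16}+\frac{\alpha}{a}\Big)>\frac1{81}+\frac{64}{243}\frac{\alpha}{a},
\end{equation*}
so $\alpha/a<\beta/b$. Conversely, suppose $\alpha/a<\beta/b$. Then \eqref{tangent} and item 2 of Lemma~\ref{lemV} give $(\delta\alpha,a)\prec(\delta\beta,b)$ for all sufficiently small $\delta>0$.

It follows that, for positive $a,b,c,d$, the inequality $ad>bc$ holds if and only if there are $\alpha,\beta>0$ with
\begin{equation*}
(\alpha,a)\prec(\beta,b)\quad\text{and}\quad(\beta,d)\prec(\alpha,c).
\end{equation*}
Indeed, these relations imply $c/d<\alpha/\beta<a/b$. Conversely, one fixes the ratio $\alpha/\beta$ in this interval and takes $\alpha,\beta$ small. Thus the inequality $ad>bc$ between positive numbers is representable.

Setting one variable equal to $1$, we can represent both $w>ab$ and $w<ab$ for positive numbers. By induction on the degree, we can represent $w>\pi(\xi)$ and $0<w<\pi(\xi)$ for any monomial $\pi(\xi)$ in positive variables. For example, $w>\xi_1\pi(\xi)$ holds if and only if $w>\xi_1w'$ and $w'>\pi(\xi)$ for some $w'$.

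Let $P$ be a rational polynomial. Replace each monomial that has a positive coefficient by a strict lower bound, and each one that has a negative coefficient by a strict upper bound. For $\xi$ in the positive orthant, $P(\xi)>0$ holds if and only if the resulting linear expression is positive for some choice of the bounds. This condition is representable.

For arbitrary $\xi\in\R^k$, introduce $R>0$ with $\xi_i'=\xi_i+R>0$, apply the preceding step to $P(\xi_1'-R,\dots,\xi_k'-R)$, and project out $R$. Taking intersections completes the proof.
\end{Prf}

\section{Integers from Stability Conditions}\label{secint}
The idea is to force two functions to be close to $\lambda(a\sigma(z))$ and $\lambda(a\sigma(-z))$ for some large $a$, and to require that they agree at $z=i/2$. Since $\lambda$ has period $2i$, this is possible only when $a$ is close to a multiple of $5/4$.

\begin{lem}\label{lemZ}
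There is a representable set $\cZ\subset(0,\infty)$ such that
\begin{itemize}
\item[1.] $\mathrm{dist}(\nu,5\pi\Z)<1/\nu$ for every $\nu\in\cZ$;
\item[2.] for all large integers $j$ there is $\omega_j\in\cZ$, with $\omega_j-5\pi j\to0$ as $j\to\infty$.
\end{itemize}
\end{lem}

\begin{Prf}
Take unknowns $\xi,f,h$ and put
\begin{equation}\label{link}
g=f+z(1+4z^2)h.
\end{equation}
Let $\delta_0>0$ be a small rational number, to be fixed below. Let $\cZ$ be the set of values $\xi(0)$ subject to
\begin{subequations}\label{gadget}
\begin{align}
&f,\ 1-f,\ g,\ 1-g\in\cU,\label{g1}\\
&4096f(\tfrac13)<g(\tfrac13)^4\big(1+3g(\tfrac13)\big),\label{g2}\\
&f(0)<\delta_0,\qquad|\xi(0)f(0)-h(0)|<f(0)^2.\label{g3}
\end{align}
\end{subequations}
This set is representable by Theorem~\ref{thmpoly} and Lemma~\ref{lemsub}.

Item 1: Let \eqref{gadget} hold, and let $F,G$ be the lifts of $f,g$ from Lemma~\ref{lemlift}. Since $f(0)=g(0)$, we have $F(0)=G(0)=:a$. The bound $\lambda(a)<\delta_0$ makes $a$ as large as we wish. Put $\epsilon=e^{-\pi a/2}$. All constants implied by $O(\cdot)$ below are absolute.

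By \eqref{harnack}, $F(\frac13)$ and $G(\frac13)$ are at least $a/2$. Item 2 of Theorem~\ref{thmmod} therefore gives $g(\frac13)=O(\epsilon)$ and
\begin{align*}
\log\big(f(\tfrac13)/16\big)&=-\pi F(\tfrac13)+O(\epsilon),\\
\log\big(g(\tfrac13)/16\big)&=-\pi G(\tfrac13)+O(\epsilon).
\end{align*}
Since $4096=16^3$, taking logarithms in \eqref{g2} yields $4G(\frac13)-F(\frac13)\le O(\epsilon)$. On the other hand, $\mu_F$ and $\mu_G$ both have mass $a$, so \eqref{kappa} gives
\begin{align*}
4G(\tfrac13)-F(\tfrac13)
&=\big(2a-F(\tfrac13)\big)+\big(4G(\tfrac13)-2a\big)\\
&=\int\frac{6(1-t)}{5-3t}\,d\mu_F+\int\frac{6(1+t)}{5-3t}\,d\mu_G.
\end{align*}
Both integrands are nonnegative, and $5-3t\le8$. Hence
\begin{equation*}
\int(1-t)\,d\mu_F=O(\epsilon),\qquad\int(1+t)\,d\mu_G=O(\epsilon).
\end{equation*}
The expressions in \eqref{kappa} are Lipschitz in $t\in[-1,1]$. Therefore
\begin{equation}\label{rigid}
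\begin{aligned}
F(\tfrac i2)&=\tfrac{3+4i}{5}a+O(\epsilon),& F'(0)&=2a+O(\epsilon),\\
G(\tfrac i2)&=\tfrac{3-4i}{5}a+O(\epsilon),& G'(0)&=-2a+O(\epsilon).
\end{aligned}
\end{equation}

By \eqref{link}, $f(\frac i2)=g(\frac i2)$. For large $a$, the numbers $e^{-\pi F(i/2)}$ and $e^{-\pi G(i/2)}$ lie in a disc about $0$ on which $\Psi$ is injective. They are thus equal, that is, $F(\frac i2)-G(\frac i2)=2ij$ for an integer $j$. By \eqref{rigid},
\begin{equation}\label{quant}
a=\tfrac54j+O(\epsilon).
\end{equation}
Moreover, \eqref{link} gives $h(0)=g'(0)-f'(0)$. Since $\lambda'(a)/\lambda(a)=-\pi+O(\epsilon^2)$ and $a\epsilon=O(1)$,
\begin{equation*}
\frac{h(0)}{f(0)}=\frac{\lambda'(a)}{\lambda(a)}\big(G'(0)-F'(0)\big)=4\pi a+O(\epsilon).
\end{equation*}
Now $f(0)=O(\epsilon^2)$, so \eqref{g3} and \eqref{quant} show that
\begin{equation*}
\xi(0)=4\pi a+O(\epsilon)=5\pi j+O(\epsilon).
\end{equation*}
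As $a\epsilon\to0$ when $a\to\infty$, we can fix $\delta_0$ so small that $\xi(0)>0$ and item 1 holds.

Item 2: For an integer $j>0$ and $\rho\in(0,1]$, let
\begin{equation*}
a_\rho=\frac{j}{\mathrm{Im}\,\sigma(i\rho/2)},\quad f(z)=\lambda(a_\rho\sigma(\rho z)),\quad g(z)=f(-z).
\end{equation*}
The numbers $a_\rho\sigma(i\rho/2)$ and $a_\rho\sigma(-i\rho/2)$ differ by $2ij$. Hence $g-f$ vanishes at $0$ and $\pm i/2$, and \eqref{link} defines a holomorphic function $h$. For $\rho<1$ we have $f,h\in\cO$, and \eqref{g1} holds.

At $\rho=1$ we have $a_1=5j/4$, $g(\frac13)=\lambda(a_1/2)$ and $f(\frac13)=\lambda(2a_1)=\Phi(g(\frac13))$. For large $j$, \eqref{cusp} shows that \eqref{g2} holds. Also $f(0)<\delta_0$, and
\begin{equation*}
\frac{h(0)}{f(0)}=-4a_1\frac{\lambda'(a_1)}{\lambda(a_1)}=5\pi j+O(je^{-5\pi j/4}).
\end{equation*}
By continuity, for each large $j$ there is $\rho<1$ for which \eqref{g2} holds, $f(0)<\delta_0$ and $|h(0)/f(0)-5\pi j|<1/j$. Take $\xi$ to be the constant $\omega_j=h(0)/f(0)$.
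\end{Prf}

\begin{thm}\label{thmrep}
Every effectively open set $W\subseteq\R^k$ is representable.
\end{thm}

\begin{Prf}
Let $\mathcal{E}$ consist of the integer tuples $(Y_0,\dots,Y_k)$ with $Y_0\ge1$ for which the cube
\begin{equation*}
\{\theta \mid |Y_0\theta_i-Y_i|\le2,\ i=1,\dots,k\}
\end{equation*}
lies in one of the boxes that define $W$. This set is recursively enumerable. Let $P\in\Z[X_0,\dots,X_l]$ be given by Theorem~\ref{thmdprm}. Choose integers $c,d\ge1$ such that
\begin{equation}\label{lip}
|P(X)-P(Y)|\le cM^d\|X-Y\|
\end{equation}
whenever $M\ge1$ and $\|X\|,\|Y\|\le2M$.

Let $W'$ be the set of $\theta$ for which there are $X\in\R^{l+1}$ and real numbers $M,\delta,\alpha,\beta,\nu_0,\dots,\nu_l$ with
\begin{subequations}\label{dio}
\begin{align}
&M>1,\quad\|X\|<M,\quad\|\theta\|<M,\label{d0}\\
&\delta>0,\quad 2cM^{d+1}\delta<1,\label{d1}\\
&\nu\in\cZ\ \text{and}\ \delta\nu>1\ \text{ for }\nu=\alpha,\beta,\nu_0,\dots,\nu_l,\label{d2}\\
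&10<\beta-\alpha<20,\label{d3}\\
&|(\beta-\alpha)X_i-(\nu_i-\alpha)|<\delta,\quad 0\le i\le l,\label{d4}\\
&|P(X)|<\tfrac12,\qquad|X_0\theta_i-X_i|<1,\quad1\le i\le k.\label{d5}
\end{align}
\end{subequations}
By Lemmas~\ref{lemsub} and~\ref{lemZ} and Theorem~\ref{thmpoly}, $W'$ is representable. We show that $W'=W$.

Let $\theta\in W'$. By \eqref{d2} and Lemma~\ref{lemZ}, each of $\alpha,\beta,\nu_i$ is at distance less than $\delta$ from $5\pi\Z$, and $\delta<\frac12$. Then \eqref{d3} gives $|\beta-\alpha-5\pi|<2\delta$. There are also integers $Y_i$ with $|\nu_i-\alpha-5\pi Y_i|<2\delta$. By \eqref{d4},
\begin{equation*}
5\pi|X_i-Y_i|<2M\delta+3\delta,
\end{equation*}
so $\|X-Y\|<M\delta<\frac12$. Now \eqref{lip}, \eqref{d1} and \eqref{d5} give $|P(Y)|<1$. Hence $P(Y)=0$ and $(Y_0,\dots,Y_k)\in\mathcal{E}$. Since $|Y_0\theta_i-Y_i|<1+2M^2\delta<2$, we obtain $\theta\in W$.

Conversely, let $\theta\in W$. Take $Y_0$ large and let $Y_i$ be an integer nearest to $Y_0\theta_i$ for $i=1,\dots,k$. Then $(Y_0,\dots,Y_k)\in\mathcal{E}$, so this tuple extends to an integer zero $Y$ of $P$. Put $X=Y$, so that \eqref{d5} holds. Choose $M$ and then $\delta$ to satisfy \eqref{d0} and \eqref{d1}. With $\alpha=\omega_j$, $\beta=\omega_{j+1}$ and $\nu_i=\omega_{j+Y_i}$, conditions \eqref{d2}--\eqref{d4} hold for all large $j$.
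\end{Prf}

\section{Simultaneous Stabilization by Output Feedback}\label{secout}

\subsection{From Unit Systems to Plants}
The map $s=\sigma(z)$ takes $\Db$ to the closed right half-plane, with $z=1$ corresponding to $s=\infty$. To obtain strictly proper plants, we fix the values of all forms at $z=1$.

\begin{lem}\label{lemnorm}
Consider a unit system $a_j+qb_j$, $j=1,\dots,N$. Let $v\in\R^{1\times p}$ satisfy $\gamma_j:=a_j(1)+vb_j(1)>0$ for all $j$, and put
\begin{equation}\label{hat}
\hat a_j=(a_j+vb_j)/\gamma_j,\qquad\hat b_j=(1-z)b_j/\gamma_j.
\end{equation}
The following statements are equivalent.
\begin{itemize}
\item[1.] The unit system has a solution.
\item[2.] There is $r\in\cO^{1\times p}$ such that no $\hat a_j+r\hat b_j$ has a zero in $\Db$.
\item[3.] Item 2 holds with a real polynomial $r$ such that $r(1)=0$.
\end{itemize}
\end{lem}

\begin{Prf}
See the Appendix.
\end{Prf}

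We can now solve Problem~\ref{p2}.

\begin{thm}\label{thmmain}
For $W\subseteq\R^k$, the following statements are equivalent.
\begin{itemize}
\item[1.] $W$ is effectively open.
\item[2.] $W$ is the stabilizability region of finitely many plants \eqref{plant} whose entries are rational polynomials in $\theta$.
\item[3.] Item 2 holds with $m=1$, $B_j=\col(0,\dots,0,1)$, $C_j$ independent of $\theta$, and $A_j$ affine in $\theta$.
\end{itemize}
\end{thm}

\begin{Prf}
Item 3 clearly implies item 2.

$2\Rightarrow1$: Stability of finitely many loops is an open condition in $\theta$ and in the controller matrices. Thus $W$ is the union of the open rational boxes on which a single rational controller stabilizes all the plants. For a given box and controller, this property is decidable by the Routh--Hurwitz criterion and Tarski's theorem. Enumerating all such pairs shows that $W$ is effectively open.

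$1\Rightarrow3$: If $W$ is empty, take the single plant $A_1=B_1=1$, $C_1=0$. Otherwise, take a rational unit system that represents $W$, as given by Theorem~\ref{thmrep}. Append the constant form $1$, and number the forms so that this one is the $N$th. For $i\le k$, replace $q_i$ by $\theta_i(1-z)+zq_i$. This expression ranges over all elements of $\cO$ with value $\theta_i$ at $0$. The new system $a_j+qb_j$ is therefore solvable if and only if $\theta\in W$.

Here $a_j$ is affine in $\theta$, while $b_j$ and $a_j(1)$ do not depend on $\theta$. The open polyhedron $\{v\mid a_j(1)+vb_j(1)>0\ \forall j\}$ is nonempty, since it contains $q(1)$ for any solution $q$ at any $\theta\in W$. Fix a rational point $v$ in it and define $\hat a_j,\hat b_j$ by \eqref{hat}. Let $n\ge1$ bound their degrees in $z$, and set
\begin{equation}\label{dc}
\begin{aligned}
d_j(s)&=(s+1)^n\,\hat a_j\big(\tfrac{s-1}{s+1}\big),\\
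c_j(s)&=-(s+1)^n\,\hat b_j\big(\tfrac{s-1}{s+1}\big).
\end{aligned}
\end{equation}
Since $\hat a_j(1)=1$ and $\hat b_j(1)=0$, the polynomial $d_j$ is monic of degree $n$ and $\deg c_j<n$. Let $(A_j,B_j,C_j)$ be the controllable canonical realization of order $n$ of $c_j/d_j$. It has the structure stated in item 3. With $r(z)=K(\sigma(z))$ and $s=\sigma(z)$,
\begin{equation}\label{key}
d_j(s)-K(s)c_j(s)=(s+1)^n\big(\hat a_j(z)+r(z)\hat b_j(z)\big).
\end{equation}

Suppose that \eqref{ctrl} stabilizes all the plants. Since $c_N=0$, \eqref{char} shows that $A_c$ is Hurwitz. Hence $r\in\cO^{1\times p}$. By \eqref{char} and \eqref{key}, $\hat a_j+r\hat b_j$ has no zero in $\Db\setminus\{1\}$, and it equals $1$ at $z=1$. Lemma~\ref{lemnorm} gives $\theta\in W$.

Conversely, let $\theta\in W$ and take $r$ from item 3 of Lemma~\ref{lemnorm}. Realize $K(s)=r(\frac{s-1}{s+1})$ with $A_c$ Hurwitz. By \eqref{key}, all the polynomials \eqref{char} are Hurwitz.
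\end{Prf}

\begin{Example}
Let $W=(0,\infty)$, represented by the form $q_1$. With $v=1$ and $n=2$, the construction gives the zero plant and the plant
\begin{equation*}
\frac{-2(s-1)}{(s+1)(s-1+2\theta)}.
\end{equation*}
For $\theta<0$, one pole lies between the zeros $1$ and $\infty$. For $\theta=0$ there is an unstable cancellation. So the parity interlacing test \cite{Youla1974} confirms that the region is $\theta>0$.
\end{Example}

\begin{Example}
Let $\theta^*=\sum_{i\in\mathcal{H}}4^{-i}$. This number cannot be computed to arbitrary accuracy, since its digits in base $4$ would decide $\mathcal{H}$ \cite{Specker1949}. However, $(-\infty,\theta^*)$ is effectively open. By Theorem~\ref{thmmain}, there are finitely many single-input plants, affine in one parameter $\theta$ with rational coefficients, that are simultaneously stabilizable exactly when $\theta<\theta^*$. This is a multi-output analogue of the Belgian chocolate problem \cite{Blondel1994} whose threshold is uncomputable.
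\end{Example}

\subsection{Undecidability}
\begin{thm}\label{thmund}
There are integers $N,n,p$ for which Problem~\ref{p1} with $m=1$ is undecidable, even if every $(A_j,B_j)$ is stabilizable and every $(A_j,C_j)$ is observable. For these dimensions, no computable function of the plant matrices bounds the least order of a simultaneously stabilizing controller on all solvable instances.
\end{thm}

\begin{Prf}
Apply Theorem~\ref{thmmain} to
\begin{equation}\label{WH}
W=\bigcup_{i\in\mathcal{H}}\big(i-\tfrac12,\,i+\tfrac12\big).
\end{equation}
This gives one fixed family of plants. For a positive integer $\theta$, its matrices are rational and computable from $\theta$, and the plants are simultaneously stabilizable if and only if $\theta\in\mathcal{H}$.

To obtain the additional properties, compute the monic greatest common divisor $e_j$ of $d_j$ and the entries of $c_j$. It divides \eqref{char} for every controller. So if some $e_j$ is not Hurwitz, then $\theta\notin\mathcal{H}$. Otherwise, replace plant $j$ by a rational minimal realization of $c_j/d_j$ together with $\deg e_j$ extra states $\dot x_i=-\tau_ix_i$, whose sum is added to the first output. Here the $\tau_i$ are distinct positive integers with $d_j(-\tau_i)\ne0$. The new plant has order $n$, and it is stabilizable and observable by the PBH test. In \eqref{char}, the Hurwitz factor $e_j$ is merely replaced by $\prod_i(s+\tau_i)$. Thus an algorithm for the restricted problem would decide $\mathcal{H}$.

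Finally, the existence of a stabilizing controller of a given order is decidable by Tarski's theorem. A computable bound on the order would therefore also decide $\mathcal{H}$.
\end{Prf}

\begin{rem}
Solvable instances can be recognized by enumerating rational controllers. Hence the unsolvable ones cannot be enumerated. In particular, there is no complete system of mechanically checkable infeasibility certificates for simultaneous stabilization.
\end{rem}

\begin{thm}\label{thmdt}
There are integers $N,n,p$ such that no algorithm decides whether $N$ single-input plants
\begin{equation*}
x(t+1)=A_jx(t)+B_ju(t),\quad y(t)=C_jx(t)+D_ju(t)
\end{equation*}
of order $n$, with $p$ outputs and rational matrices, admit a common causal LTI controller of finite order for which all loops are well posed and Schur stable.
\end{thm}

\begin{Prf}
Let $\hat a_j,\hat b_j$ be the polynomials constructed for \eqref{WH} at a positive integer $\theta$. Then $\theta\in\mathcal{H}$ if and only if item 2 of Lemma~\ref{lemnorm} holds. Choose a rational $c\in(-1,1)$ with $\hat a_j(c)\neq0$ for all $j$. Substituting $(z+c)/(1+cz)$ for $z$ and multiplying by $(1+cz)^n$ does not affect item 2. So we may assume that $\hat a_j(0)\ne0$.

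Regard $z$ as the unit delay. Let plant $j$ be the controllable canonical realization of $-\hat b_j/\hat a_j$ of order $n$, with $\det(I-zA_j)=\hat a_j(z)/\hat a_j(0)$. For a controller with state matrix $A_c$ and transfer function $r(z)$, the loop is well posed if and only if $(\hat a_j+r\hat b_j)(0)\ne0$. In that case, with $A_{cl}$ the closed-loop matrix, $\det(I-zA_{cl})$ is a nonzero constant multiple of
\begin{equation*}
\det(I-zA_c)\,(\hat a_j+r\hat b_j).
\end{equation*}
Since $\hat b_N=0$, any common stabilizing controller has $A_c$ Schur, and item 2 follows. Conversely, if item 2 holds, a sufficiently long Taylor polynomial of $r$ is a common stabilizing controller.
\end{Prf}

\begin{rem}\label{remdt}
If $D_j=0$, the value of every form at the interior point $z=0$ is fixed by the plant. The number $a$ in the proof of Lemma~\ref{lemZ} then stays bounded. This is why the proof does not cover strictly proper discrete-time plants. In continuous time, strict properness only fixes the values at a boundary point, which is harmless by Lemma~\ref{lemnorm}.
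\end{rem}

\section{Data Informativity with a Known Input Matrix}\label{secdata}
We use the continuous-time form of the construction in \cite{Lin2026}. Let $m=1$, and let $(\mathcal{A},b)$ be the controllable companion pair with characteristic polynomial $(s+1)^n$. The parameterized observer is
\begin{equation}\label{filter}
\dot\zeta=\mathcal{F}\zeta+B_\zeta u+G_\zeta y,
\end{equation}
where $\mathcal{F}=I_{1+p}\otimes\mathcal{A}$ and $[B_\zeta\ \ G_\zeta]=I_{1+p}\otimes b$.

For an observable plant $j$, choose $L_j$ so that $A_j-L_jC_j$ has characteristic polynomial $(s+1)^n$. There is a matrix $M_j$ with
\begin{equation}\label{Mj}
M_j\mathcal{F}=(A_j-L_jC_j)M_j,\quad M_j[B_\zeta\ \ G_\zeta]=[B_j\ \ L_j].
\end{equation}
Indeed, for each column $f$ of $[B_j\ \ L_j]$, let the corresponding block of $M_j$ map $\mathcal{A}^ib$ to $(A_j-L_jC_j)^if$ for $0\le i<n$. Then \eqref{Mj} follows from the Cayley--Hamilton theorem. Pole assignment works over any field, so rational $L_j$ and $M_j$ can be computed for a rational plant. The ancillary systems are
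\begin{equation}\label{anc}
\dot\zeta=A_{\zeta,j}\zeta+B_\zeta u,\qquad A_{\zeta,j}=\mathcal{F}+G_\zeta C_jM_j.
\end{equation}
The next lemma extends the equivalence in \cite{Lin2026} from one plant to several.

\begin{lem}\label{lemanc}
Observable single-input plants \eqref{plant} are simultaneously stabilizable if and only if the systems \eqref{anc} are simultaneously stabilizable by dynamic state feedback.
\end{lem}

\begin{Prf}
See the Appendix.
\end{Prf}

\begin{thm}\label{thmdata}
Problem~\ref{p3} is undecidable. This holds for a fixed number of modes, a fixed state dimension and a fixed single-column input matrix, even if every $X_j$ has full row rank and every mode is stabilizable.
\end{thm}

\begin{Prf}
Given stabilizable and observable plants as in Theorem~\ref{thmund}, compute \eqref{anc}. Each plant can be stabilized on its own by output feedback, so each pair $(A_{\zeta,j},B_\zeta)$ is stabilizable by Lemma~\ref{lemanc} with $N=1$. Take $B=B_\zeta$, $U_j=0$, $X_j=I$ and $\dot X_j=A_{\zeta,j}$. Then $\Sigma_j=\{A_{\zeta,j}\}$. By Lemma~\ref{lemanc}, these data are informative if and only if the given plants are simultaneously stabilizable.
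\end{Prf}

\begin{rem}
The controller constructed in Theorem~\ref{thmmain} is strictly proper and has all its poles at $-1$. It therefore has the form $u=K_\zeta\zeta$ used in \cite{Lin2026}, with $(s+1)^n$ in \eqref{filter} replaced by $(s+1)^{n'}$ for some $n'$. For one plant, $n'=n$ suffices. For the family in the proof of Theorem~\ref{thmund}, some $n'$ suffices whenever any controller does, but $n'$ has no computable bound.
\end{rem}

\section{Conclusion and Future Work}\label{seccon}
For finitely many continuous-time single-input plants, the condition for a common stabilizing LTI controller can be any effectively open condition on the parameters. Simultaneous stabilization is therefore undecidable in fixed dimensions. So is data informativity for dynamic state feedback over several operating modes with a known input matrix.

Three questions remain. The first is the SISO case, and more generally the least number of outputs and plants for which undecidability holds. We have not estimated our dimensions, which depend on a Diophantine representation of $\mathcal{H}$. The second is the strictly proper discrete-time case discussed in Remark~\ref{remdt}. The third is whether some algorithm succeeds on all instances whose answer is unchanged by small perturbations of the plants, since our construction relies on exact relations between their coefficients.

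\section{Appendix}
\subsection{Proof of Lemma~\ref{lemnorm}}
\begin{Prf}
Item 3 clearly implies item 2. For $q=v+(1-z)r$ we have
\begin{equation}\label{qr}
a_j+qb_j=\gamma_j(\hat a_j+r\hat b_j).
\end{equation}
Under item 2, this function has no zero in $\Db$ and is positive at $z=1$. Hence it belongs to $\cU$, and item 1 holds.

Now let $q$ be a solution. The continuous functions
\begin{equation*}
H_j(z,t)=a_j(z)+\big(q(z)+t(v-q(1))\big)b_j(z)
\end{equation*}
on $\Db\times\mathbb{C}$ do not vanish on the compact set
\begin{equation*}
\Gamma=(\Db\times\{0\})\cup(\{1\}\times[0,1]).
\end{equation*}
On the second part of $\Gamma$, this is because $H_j(1,t)$ is affine in $t$ and positive at $t=0$ and $t=1$. So the $H_j$ do not vanish on some neighborhood of $\Gamma$.

For $\epsilon>0$, let $\psi_\epsilon(z)=1-((1-z)/2)^\epsilon$, with the principal branch. This function is continuous on $\Db$, holomorphic on $\D$ and real on $[-1,1]$, and $\psi_\epsilon(1)=1$. Its values lie within $\pi\epsilon/2$ of $[0,1]$. As $\epsilon\to0$, it tends to $0$ uniformly outside each neighborhood of $z=1$. For small $\epsilon$, its graph thus lies in the above neighborhood of $\Gamma$. Then $q_\epsilon=q+\psi_\epsilon(v-q(1))$ satisfies $q_\epsilon(1)=v$, and no $a_j+q_\epsilon b_j$ vanishes on $\Db$.

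The last property survives small uniform perturbations of $q_\epsilon$. The Ces\`aro means of the Taylor series of $q_\epsilon$ are real polynomials that converge uniformly on $\Db$. Correcting one of them by a small constant gives a polynomial solution $\tilde q$ with $\tilde q(1)=v$. Since $\tilde q-v$ vanishes at $1$, the polynomials
\begin{equation*}
v+(\tilde q-v)\Big(1-\big(\tfrac{1+z}{2}\big)^l\Big)
\end{equation*}
converge to $\tilde q$ uniformly on $\Db$ as $l\to\infty$. For large $l$ they are solutions of the form $v+(1-z)r$, with $r$ a polynomial and $r(1)=0$. Item 3 follows from \eqref{qr}.
\end{Prf}

\subsection{Proof of Lemma~\ref{lemanc}}
\begin{Prf}
Connect plant $j$ to \eqref{filter} and put $e=M_j\zeta-x$. By \eqref{Mj},
\begin{equation*}
\dot e=(A_j-L_jC_j)e,\qquad\dot\zeta=A_{\zeta,j}\zeta+B_\zeta u-G_\zeta C_je.
\end{equation*}
This system is block triangular, and $A_j-L_jC_j$ is Hurwitz. Hence a dynamic feedback from $\zeta$ to $u$ stabilizes \eqref{anc} if and only if it stabilizes plant $j$ together with \eqref{filter}.

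If part: A common dynamic state feedback for \eqref{anc}, combined with \eqref{filter}, is an output feedback controller that does not depend on $j$. By the above, it stabilizes every plant.

Only if part: Let \eqref{ctrl} stabilize all the plants. Passing its output through $1/(\epsilon s+1)$ adds $\epsilon s\det(sI-A_c)d_j(s)$ to \eqref{char}, up to normalization. As $\epsilon\downarrow0$, one root is asymptotic to $-1/\epsilon$, and the others converge to the roots of \eqref{char}. We may therefore assume that $D_c=0$.

Since $(\mathcal{A},b)$ is controllable, there is a row vector $\eta$ with $\eta\mathcal{A}=-\eta$ and $\eta b=1$. Then $w=[0\ \ I_p\otimes\eta]\zeta$ satisfies $\dot w=-w+y$. In the coordinate $\chi'=\chi-B_cw$, the controller reads
\begin{equation*}
\dot\chi'=A_c\chi'+(A_c+I)B_cw,\qquad u=C_c\chi'+C_cB_cw.
\end{equation*}
This is a dynamic feedback from $\zeta$ that does not depend on $j$. Its interconnection with plant $j$ and \eqref{filter} is similar to the original stable loop followed by the stable filter \eqref{filter}. It therefore stabilizes every system \eqref{anc}.
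\end{Prf}

\end{document}
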